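# Curvature and Exact Stationarity Certificates in Riemannian Gradient Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point of a Riemannian manifold is ε-stationary for a Lipschitz function if zero lies in the convex hull of the subgradients from its ε-ball, after parallel transport. Existing complexity bounds only bring this convex hull close to zero. We show that curvature can close the gap. The manifold is assumed to be complete, with positive injectivity radius, bounded curvature and curvature derivative, and sectional curvature bounded away from zero. For every Lipschitz function that is bounded below, a gradient sampling algorithm then stops with high probability after polynomially many evaluations, at a level at most $O(\varepsilon)$ above the initial one. It returns either an exactly ε-stationary point with a certificate, or a plateau, that is, a point around which the function is nearly constant on average at a prescribed small scale. On flat tori the same task needs exponentially many evaluations in the dimension, even for functions without plateaus. For weakly convex functions on the curved manifolds above, a second algorithm, which is not polynomial, finds either a small subgradient or an exact certificate made of $O(\varepsilon^{-4})$ subgradients, independently of the dimension.

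**Key words.** Riemannian optimization, gradient sampling, ε-subdifferential, finite termination, holonomy, oracle complexity

**AMS subject classifications.** 49J52, 53B20, 65K05, 90C60

## 1. Introduction

This paper is about the problem

$$\min f(x),\qquad x\in M,$$

for a Lipschitz function $f$ on a complete Riemannian manifold $M$ of dimension $n\ge2$. Following Goldstein [6], descent methods for nonsmooth problems work with the set $\partial_\varepsilon f(x)$, the convex hull of all subgradients within distance $\varepsilon$ of $x$. On a manifold these subgradients are first transported to $T_xM$ [7, 10]. A point is ε-stationary if $0\in\partial_\varepsilon f(x)$.

The gradient sampling (GS) algorithm of Burke, Lewis, and Overton [2] approximates $\partial_\varepsilon f(x)$ by at least $n+1$ random gradients, a number dictated by Carathéodory's theorem. Hosseini and Uschmajew [10] extended it to manifolds. Their result for a fixed radius leaves two possibilities when $f$ is bounded below. Either the algorithm stops with a vanishing convex combination of transported gradients, or such combinations merely tend to zero along a subsequence. Conditions that guarantee the first outcome were asked for in [2], and the survey [1] lists this question as open.

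The complexity theory developed since then settles for an element of $\partial_\varepsilon f(x)$ of norm at most $\delta>0$. In Euclidean space about $\varepsilon^{-1}\delta^{-3}$ evaluations suffice [4, 5, 20], and Kornowski [13] has shown this to be tight for zero-respecting algorithms. Sahinoglu, Sun, and Shahrampour [17] obtained the same rate on embedded manifolds. They treat the path dependence of parallel transport as an error and shrink the radius until it is negligible. None of these bounds is finite for $\delta=0$. Curvature is also known to obstruct acceleration in convex optimization [3].

Here we put the path dependence to use. In the plane, $|x_1|+\gamma x_2$ has no ε-stationary point, however small $\gamma>0$ is. Now read $x_1$ and $x_2$ as latitude and longitude near the equator of a sphere. Transport turns the gradients through angles of order $\varepsilon^2$, in both senses, and this cancels the slope $\gamma$ exactly once $\gamma\ll\varepsilon^2$. We show that this mechanism is available for general Lipschitz functions and that an algorithm can find it.

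Suppose that $M$ has positive injectivity radius, that its curvature tensor and the first derivative of that tensor are bounded, and that its sectional curvature is bounded away from zero. Let $f$ be 1-Lipschitz and bounded below. We prove three results. In each of them the output has to satisfy $f\le f(x_0)+\varepsilon$, where $x_0$ is the initial point.

- With high probability, polynomially many function and gradient evaluations yield either an exactly ε-stationary point with a certificate, or a plateau (Theorem 4.5). A plateau is a point at which the mean oscillation of $f$ at a small scale $s$ is at most $\delta s$. For weakly convex functions whose gradients stay away from zero, the parameters can be chosen so that only the first outcome occurs (Corollary 4.6).
- For weakly convex $f$, a deterministic algorithm finds either a small subgradient or an exact certificate made of $O(\varepsilon^{-4})$ subgradients (Theorem 5.1). Its cost is not polynomial, but neither the cost nor the size of the certificate depends on $n$. Carathéodory's number $n+1$ thus disappears.
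- On a flat torus, every randomized algorithm needs $e^{cn}$ evaluations to find an ε-stationary point, even for functions without plateaus (Theorem 6.1).

Hence one and the same problem has polynomial oracle complexity on spheres and hyperbolic spaces and exponential complexity on flat tori. We know of no earlier separation of this kind in Riemannian optimization.

The results have limits. The gain concerns the stationarity criterion of [10], with parallel transport, and we do not claim that function values decrease faster. Our algorithm differs from the original GS method, so the termination question for that method is not settled. The degree of the polynomial is large. We count oracle calls, and the last step solves a smooth equation that no longer involves $f$. Finally, manifolds with planes of zero curvature, such as Grassmannians of higher rank, are not covered.

Several tools are borrowed. Gaussian smoothing is classical [14], and its width is treated as a variable in homotopy methods [11]. For second-order notions of Goldstein stationarity see [8]. Section 5 uses the perceptron estimate [15], and the lower bound hides a long path, in the tradition of [9, 19]. The main new ingredient is Lemma 4.2, which turns second-order information into an exact certificate by moving the base point after the samples have been drawn.

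Section 2 provides the geometric background. The algorithm is stated in section 3 and analyzed in section 4. Section 5 treats certificates of dimension-free size, section 6 the flat case, and section 7 the example of the sphere.

## 2. Preliminaries

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute from now on. We write $a\odot b=\frac12(a\otimes b+b\otimes a)$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the nuclear norm.

**Riemannian manifolds.** The manifold $M$ is complete and has injectivity radius $\iota(M)>0$. For $\xi\in T_zM$, let $P_\xi$ be parallel transport along $u\mapsto\exp_z(u\xi)$, $0\le u\le1$. If $\operatorname{dist}(x,y)<\iota(M)$, then $\mathcal T_{x\leftarrow y}$ is parallel transport from $y$ to $x$ along the minimizing geodesic. Throughout,

$$0<\varepsilon\le\tfrac12,\qquad \varepsilon<\iota(M).$$

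**Curvature.** We use the convention $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, so that $\sec(u,v)=\langle R(u,v)v,u\rangle$ for orthonormal $u,v$. The metric is assumed to be scaled so that

$$|\sec|\le1,\qquad\|\nabla R\|\le1,\tag{2.1}$$

where the norm is that of a multilinear map. Polarization gives $\|R\|\le C$. The operator $R(\cdot,\zeta)\zeta$ is symmetric and annihilates $\zeta$. Its eigenvalues on $\zeta^\perp$ are sectional curvatures multiplied by $\|\zeta\|^2$.

Let $d$ be the distance from a fixed point. Where $0<d\le\varepsilon$, the Hessian comparison theorem [16] places the nonradial eigenvalues of $\operatorname{Hess}d$ in $[\cot d,\coth d]$. Therefore

$$0\preceq\operatorname{Hess}d\preceq\frac2d\,\mathrm{Id},\qquad\operatorname{Hess}d^2\succeq\mathrm{Id}.\tag{2.2}$$

**Riemannian ε-subdifferential.** With $\partial f$ the Clarke subdifferential, we follow [10] and put

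$$\partial_\varepsilon f(x)=\operatorname{cl}\operatorname{conv}\{\mathcal T_{x\leftarrow y}g:\ g\in\partial f(y),\ \operatorname{dist}(x,y)\le\varepsilon\}.$$

An *exact certificate of size $m$* for $x$ consists of points $y_1,\dots,y_m$ within distance $\varepsilon$ of $x$ and subgradients $u_i\in\partial f(y_i)$ returned by the oracle such that

$$0\in\operatorname{conv}\{\mathcal T_{x\leftarrow y_1}u_1,\dots,\mathcal T_{x\leftarrow y_m}u_m\}.$$

It proves that $x$ is ε-stationary.

**Gaussian means and plateaus.** Let $\chi$ be a standard Gaussian vector in $T_zM$. For $t>0$ define

$$F(z,t)=\mathbb E f(\exp_z(t\chi)),\qquad\omega_t(z)=\frac1t\,\mathbb E\bigl|f(\exp_z(t\chi))-F(z,t)\bigr|.$$

We call $z$ an *$(s,\delta)$-plateau* if $\omega_s(z)\le\delta$. If $f$ is differentiable at $z$, then $\omega_t(z)\to\sqrt{2/\pi}\,\|\operatorname{grad}f(z)\|$ as $t\to0$. So $\omega_t$ is a gradient norm at scale $t$, in which the two sides of a kink do not cancel. If $f$ is 1-Lipschitz, then

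$$|F(z,t)-f(z)|\le t\sqrt n.\tag{2.3}$$

**Weakly convex functions.** For $\mu>0$, the function $f$ is called $\mu$-weakly convex if

$$f(\exp_y\xi)\ge f(y)+\langle g,\xi\rangle-\tfrac\mu2\|\xi\|^2\tag{2.4}$$

for all $y\in M$, $g\in\partial f(y)$, and $\|\xi\|\le\varepsilon$.

**Two lemmas.** The following estimates are of a standard type; compare [12, 18]. We include proofs because the constants must not depend on $n$.

**Lemma 2.1.** *For all $z\in M$ and $v,\xi\in T_zM$,*

$$\|d\exp_z(\xi)-P_\xi\|\le\cosh\|\xi\|-1,\tag{2.5}$$

$$\operatorname{dist}\bigl(\exp_z(v+\xi),\ \exp_{\exp_zv}(P_v\xi)\bigr)\le2\|v\|\bigl(\cosh(\|v\|+\|\xi\|)-1\bigr).\tag{2.6}$$

*Proof.* Consider a geodesic of length $a$ parametrized on $[0,1]$. In a parallel frame, a Jacobi field along it satisfies $J''=-KJ$ with $\|K\|\le a^2$. Picard iteration gives

$$\|J(u)-J(0)-uJ'(0)\|\le(\cosh a-1)\bigl(\|J(0)\|+\|J'(0)\|\bigr),\qquad0\le u\le1.\tag{2.7}$$

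The case $J(0)=0$ is (2.5). The two points in (2.6) are joined by the curve

$$\lambda\mapsto\exp_{\exp_z(\lambda v)}\bigl(P_{\lambda v}((1-\lambda)v+\xi)\bigr),\qquad0\le\lambda\le1.$$

Its velocity is $J(1)$ for a Jacobi field with $J(0)=-J'(0)=P_{\lambda v}v$ along a geodesic of length at most $\|v\|+\|\xi\|$. So (2.7) bounds its length as claimed. ∎

**Lemma 2.2.** *Let $2\rho\le\varepsilon$, let $\xi,\zeta\in T_zM$ have norm at most $\rho$, and put $y=\exp_z\xi$ and $x=\exp_z\zeta$. Then*

$$\mathcal T_{z\leftarrow x}\mathcal T_{x\leftarrow y}\mathcal T_{y\leftarrow z}=\mathrm{Id}+\tfrac12R_z(\zeta,\xi)+O(\rho^3).$$

*Proof.* The minimizing geodesic from $y$ to $x$ stays within distance $2\rho$ of $z$. Write it as $\exp_zq(\lambda)$, $0\le\lambda\le1$, with $\|q\|\le2\rho$. By (2.5), $\|q'\|\le C\rho$.

Put $\Gamma(\lambda,u)=\exp_z(uq(\lambda))$, and let $W=P_{uq(\lambda)}a$ for a fixed $a\in T_zM$. Then $D_uW=0$, so $D_uD_\lambda W=R(\partial_u\Gamma,\partial_\lambda\Gamma)W$. Moreover $D_\lambda W=0$ at $u=0$. We have $\partial_u\Gamma=P_{uq}q$, and (2.7) gives $\partial_\lambda\Gamma=P_{uq}(uq')+O(\rho^3)$. Integrating over $u$ and using $\|\nabla R\|\le1$, we obtain

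$$D_\lambda(P_qa)=P_qA(\lambda)a,\qquad A(\lambda)=\tfrac12R_z(q,q')+O(\rho^3).$$

Thus a field $P_{q(\lambda)}a(\lambda)$ is parallel exactly when $a'=-Aa$, and $A=O(\rho^2)$.

Apply this first to the velocity of the geodesic. Together with (2.5), it shows that $q'$ is constant up to $O(\rho^3)$, so $q'=\zeta-\xi+O(\rho^3)$. By antisymmetry of $R_z$ it follows that $A(\lambda)=\frac12R_z(\xi,\zeta)+O(\rho^3)$. Integrating $a'=-Aa$ proves the claim. ∎

## 3. A gradient sampling algorithm with exact termination

From now on $f$ is 1-Lipschitz, which is a matter of scaling. The number $\theta\in(0,1]$ is a lower bound for $|\sec|$. Given $\delta\in(0,1]$ and a scale $s>0$, put

$$\eta=\frac\delta{32},\qquad\nu=\frac{\theta\eta}{2n},\qquad t_0=\frac{\eta s}{\sqrt n},\qquad\beta(t)=\frac{\theta\eta}8\,t^{5/3}.\tag{3.1}$$

---

**Algorithm 1: Gradient sampling with a final change of base point.**

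**Input:** $x_0\in M$; tolerance $\delta$; scale $s$; sample size $m$.

Set $z=x_0$ and $t=t_0$, and repeat the following.

*Sampling.* Draw independent standard Gaussian vectors $\chi_1,\dots,\chi_m\in T_zM$, conditioned on $\|\chi_i\|\le t^{-1/3}$. With $y_i=\exp_z(t\chi_i)$ and $g_i=\mathcal T_{z\leftarrow y_i}\operatorname{grad}f(y_i)$, compute

$$\bar f=\frac1m\sum_if(y_i),\qquad w=\frac1m\sum_ig_i,\qquad H=\frac1m\sum_i\chi_i\odot g_i.$$

*Update.* Execute the first rule that applies.

1. If $\|w\|>\beta(t)$, replace $z$ by $\exp_z(-t^3w/\|w\|)$.
2. If $H$ has an eigenvalue below $-\nu$, choose a corresponding unit eigenvector $u$ with $\langle w,u\rangle\le0$, and replace $z$ by $\exp_z(t^2u)$.
3. If $\operatorname{tr}H\ge\eta$, **return** the point $x$ given by Lemma 4.2 for $\xi_i=t\chi_i$ and $\rho=t^{2/3}$, together with the samples.
4. If $t<s$, replace $t$ by $\min\{s,t+t^2\}$.
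5. If $f(y_i)\le\bar f-\delta s/4$ for some $i$, replace $(z,t)$ by $(y_i,t_0)$.
6. Otherwise **return** $z$ as a plateau.

---

Under the assumptions below, the samples lie in a normal neighborhood of $z$. By Rademacher's theorem their gradients exist with probability one. No gradient is needed at $z$ itself.

The vector $w$ estimates the gradient of the smoothed function, and $H/t$ estimates its Hessian. Rules 1 and 2 lead to a point where the gradient is small and the Hessian is almost positive semidefinite. If the Hessian has a substantial trace there, curvature produces a certificate. If not, the heat equation shows that the smoothing can be widened at little cost. Once the width reaches $s$, any remaining oscillation of $f$ exposes a lower point, and the jump to that point pays for the widening.

## 4. Termination result

The analysis rests on the following hypotheses.

**Assumption 4.1.**

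(i) The manifold $M$ is complete, has positive injectivity radius, and satisfies (2.1). There are $\sigma\in\{-1,1\}$ and $\theta\in(0,1]$ such that $\sigma\sec\ge\theta$ for all tangent planes.

(ii) The function $f$ is 1-Lipschitz, and $f(x_0)-\inf f\le\Delta$ for a known $\Delta$.

After scaling, (i) holds for every compact manifold of strictly positive or strictly negative sectional curvature, and for hyperbolic spaces. The sign condition enters the geometry only through the next lemma.

**Lemma 4.2.** *Let Assumption* 4.1(i) *hold and let $2\rho\le\varepsilon$. Let $\xi_i,g_i\in T_zM$ satisfy $\|\xi_i\|\le\rho$ and $\|g_i\|\le1$ for $i=1,\dots,m$. Put*

$$y_i=\exp_z\xi_i,\qquad w=\frac1m\sum_ig_i,\qquad S=\frac1m\sum_i\xi_i\odot g_i.$$

*Suppose that some positive semidefinite $S_0$ satisfies*

$$\|w\|+C_0\rho^3<\frac\rho2\bigl(\theta\operatorname{tr}S_0-\|S-S_0\|_*\bigr),\tag{4.1}$$

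*where $C_0$ is a sufficiently large absolute constant. Then there is a point $x$ with $\operatorname{dist}(x,z)\le\rho$ such that*

$$0\in\operatorname{conv}\{\mathcal T_{x\leftarrow y_i}\mathcal T_{y_i\leftarrow z}g_i:\ i=1,\dots,m\}.$$

*Proof.* For $\|\zeta\|\le\rho$ and $x=\exp_z\zeta$ define

$$\Omega(\zeta)=\frac1m\sum_i\Bigl(1+\frac\sigma2\langle\xi_i,\zeta\rangle\Bigr)\,\mathcal T_{z\leftarrow x}\mathcal T_{x\leftarrow y_i}\mathcal T_{y_i\leftarrow z}g_i.\tag{4.2}$$

This is a continuous vector field on a closed ball in $T_zM$. The weights are positive, so it suffices to find a zero of $\Omega$.

Let $\|\zeta\|=\rho$, and consider the symmetric operator

$$B=\sigma R_z(\cdot,\zeta)\zeta+\zeta\otimes\zeta.$$

The first term acts on $\zeta^\perp$ and the second on the span of $\zeta$. Hence $\theta\rho^2\,\mathrm{Id}\preceq B\preceq\rho^2\,\mathrm{Id}$. Lemma 2.2 and the identity $\langle R(\zeta,\xi)g,\zeta\rangle=\langle R(\xi,\zeta)\zeta,g\rangle$ give

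$$\sigma\langle\Omega(\zeta),\zeta\rangle=\sigma\langle w,\zeta\rangle+\frac1{2m}\sum_i\langle B\xi_i,g_i\rangle+O(\rho^4).$$

The middle term equals $\frac12\operatorname{tr}(BS)$, and

$$\operatorname{tr}(BS)=\operatorname{tr}(BS_0)+\operatorname{tr}\bigl(B(S-S_0)\bigr)\ge\rho^2\bigl(\theta\operatorname{tr}S_0-\|S-S_0\|_*\bigr).$$

By (4.1), the field $\sigma\Omega$ points strictly outward on the boundary of the ball. Brouwer's theorem yields a zero. ∎

We now fix a sufficiently small absolute constant $c_0$ and require

$$0<s\le\min\Bigl\{c_0\Bigl(\frac{\theta\delta}n\Bigr)^3,\ \Bigl(\frac\varepsilon2\Bigr)^{3/2}\Bigr\}.\tag{4.3}$$

For $t\le s$, the ratios

$$\frac{nt^2}{\beta(t)},\qquad\frac{nt}\nu,\qquad\frac{n^2t}\eta\tag{4.4}$$

are then at most $256\,c_0^{1/3}$, and so are as small as we wish.

In the next two lemmas, $z$ and $t\le s$ are fixed, $\chi$ is an unconditioned standard Gaussian vector, and

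$$\hat f=f\circ\exp_z-f(z),\qquad\varphi(v)=\mathbb Ef(\exp_z(v+t\chi)).$$

Note that $|\hat f(\xi)|\le\|\xi\|$ and $\varphi(0)=F(z,t)$.

**Lemma 4.3.** *For $\|v\|\le t$, unit vectors $u$, and $k\in\{2,3\}$,*

$$|\partial_u^k\varphi(v)|\le C\sqrt n\,t^{1-k},\qquad|F(\exp_zv,t)-\varphi(v)|\le Cnt^2\|v\|.\tag{4.5}$$

*Furthermore,*

$$\partial_tF(z,t)=t\operatorname{tr}\nabla^2\varphi(0),\qquad|\partial_t^2F(z,t)|\le Cn^{3/2}/t.\tag{4.6}$$

*Proof.* Differentiating the Gaussian density gives

$$\begin{aligned}
\partial_u^k\varphi(v)&=t^{-k}\,\mathbb E\bigl[\hat f(v+t\chi)\,\mathrm{He}_k(\langle u,\chi\rangle)\bigr],\\
\partial_tF&=t^{-1}\,\mathbb E\bigl[\hat f(t\chi)(\|\chi\|^2-n)\bigr],\\
\partial_t^2F&=t^{-2}\,\mathbb E\bigl[\hat f(t\chi)\bigl((\|\chi\|^2-n)^2-3\|\chi\|^2+n\bigr)\bigr],
\end{aligned}$$

where $\mathrm{He}_2(a)=a^2-1$ and $\mathrm{He}_3(a)=a^3-3a$. These formulas and the Cauchy–Schwarz inequality imply (4.6) and the first bound in (4.5).

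The vector $P_v\chi$ is standard Gaussian at $\exp_zv$. By (2.6) and $\cosh a\le e^{a^2/2}$, the difference in the second bound is at most

$$2\|v\|\,\mathbb E\bigl[e^{t^2(1+\|\chi\|^2)}-1\bigr]=2\|v\|\bigl(e^{t^2}(1-2t^2)^{-n/2}-1\bigr)\le Cnt^2\|v\|.\qquad∎$$

**Lemma 4.4.** *Let $0<q<1$ and $m\ge Ct^{-5}\log(n/q)$. With probability at least $1-q$, the quantities sampled at $(z,t)$ satisfy*

$$\|w-\nabla\varphi(0)\|\le Cnt^2,\qquad\|H-t\nabla^2\varphi(0)\|\le Cnt^2,\tag{4.7}$$

$$|\bar f-F(z,t)|\le Ct^2,\qquad\Bigl|\frac1m\sum_i|f(y_i)-F(z,t)|-t\,\omega_t(z)\Bigr|\le Ct^2.\tag{4.8}$$

*Proof.* By (2.5), $\hat f$ is locally Lipschitz and $\|\nabla\hat f(\xi)\|\le\cosh\|\xi\|$ almost everywhere. Integration by parts gives

$$\nabla\varphi(0)=\mathbb E\nabla\hat f(t\chi),\qquad t\nabla^2\varphi(0)=\mathbb E\bigl[\chi\odot\nabla\hat f(t\chi)\bigr].$$

There are three sources of error.

The first is the conditioning. Since $\mathbb Ee^{\|\chi\|^2/4}=2^{n/2}$, condition (4.3) implies

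$$\mathbb P(\|\chi\|>t^{-1/3})\le2^{n/2}\exp(-t^{-2/3}/4)\le t^8.$$

When tested against unit vectors, the two integrands above have second moments at most $C$. The same is true of $\hat f(t\chi)$ and $|\hat f(t\chi)-\mathbb E\hat f(t\chi)|$. So the conditioning changes each expectation by at most $Ct^4$.

The second is the use of parallel transport in place of the adjoint of $d\exp_z$. By (2.5), $\|g_i-\nabla\hat f(t\chi_i)\|\le t^2\|\chi_i\|^2$. For a unit vector $u$, both $\mathbb E\|\chi\|^2$ and $\mathbb E\bigl[|\langle u,\chi\rangle|\,\|\chi\|^2\bigr]$ are at most $2n$. This contributes at most $Cnt^2$ to each bound in (4.7).

The third is the sampling error. At most $n^2+n+2$ scalar means are involved. After subtracting $f(z)$ from the function values, each is a mean of independent variables bounded by $2t^{-1/3}$. By Hoeffding's inequality, each deviates from its expectation by more than $t^2$ with probability at most $2\exp(-mt^{14/3}/8)$. A union bound completes the proof. ∎

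We can now prove the main result.

**Theorem 4.5.** *Let Assumption* 4.1 *hold. Let $0<\varepsilon\le\frac12$, $\varepsilon<\iota(M)$, $\delta\in(0,1]$, and $p\in(0,1)$, and let $s$ satisfy* (4.3). *With $t_0$ from* (3.1), *put*

$$N=2\lceil(1+\Delta)t_0^{-5}\rceil+2,\qquad m=\lceil Ct_0^{-5}\log(nN/p)\rceil.$$

*With probability at least $1-p$, Algorithm* 1 *stops within $N$ iterations and returns one of the following:*

(a) *a point $x$ with $0\in\partial_\varepsilon f(x)$, together with an exact certificate;*

(b) *an $(s,\delta)$-plateau $z$, together with an element of $\partial_\varepsilon f(z)$ of norm at most $\delta$.*

*The value of $f$ at the returned point is at most $f(x_0)+\varepsilon$. For the largest $s$ allowed by* (4.3), *the number $mN$ of evaluations is polynomial in $n$, $1/\theta$, $1/\varepsilon$, $1/\delta$, $\Delta$, and $\log(1/p)$.*

*Proof.* The width always lies in $[t_0,s]$. Apply Lemma 4.4 with $q=p/N$, conditionally on the past. With probability at least $1-p$, the estimates (4.7) and (4.8) hold in each of the first $N$ iterations that is executed. We work on this event and follow the potential

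$$\Phi(z,t)=F(z,t)-2\eta t.$$

The smallness of the ratios (4.4) is used without further comment.

*Rule* 1. The step $v$ has length $t^3$. By Taylor's formula, (4.5), and (4.7),

$$F(\exp_zv,t)-F(z,t)\le-\beta(t)t^3+Cnt^5\le-t^5.$$

*Rule* 2. Here $v=t^2u$. By (4.7), the first-order Taylor term of $\varphi$ is at most $Cnt^4$, and the second-order term is at most $\frac12t^3(-\nu+Cnt^2)$. By (4.5), the remainder and the change of base point contribute at most $Cnt^4$. Thus

$$F(\exp_zv,t)-F(z,t)\le-\tfrac12\nu t^3+Cnt^4\le-t^5.$$

*Rule* 4. Rule 3 did not apply, so (4.6) and (4.7) give $\partial_tF\le\eta+Cn^2t^2$. The new width $t^+$ satisfies $t^+-t\le t^2$. Hence

$$F(z,t^+)-F(z,t)\le(t^+-t)\bigl(\eta+Cn^2t^2+Cn^{3/2}t\bigr)\le\tfrac32\eta\,(t^+-t).$$

So $\Phi$ does not increase. Unless $t^+=s$, it decreases by at least $\eta t^2/2\ge t^5$.

*Rule* 5. Here $t=s$. By (2.3), (3.1), and (4.8),

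$$\Phi(y_i,t_0)\le f(y_i)+\eta s\le F(z,s)+Cs^2-7\eta s\le\Phi(z,s)-4\eta s.$$

In summary, every nonterminal iteration lowers $\Phi$ by at least $t_0^5$, except for those applications of rule 4 that reach $t=s$. Between two such exceptions rule 5 must be applied. By (2.3), $|\Phi(z,t)-f(z)|\le2s\sqrt n$, so the total decrease of $\Phi$ is at most $\Delta+1$. Therefore the algorithm stops within $N$ iterations.

The same bound shows that the final center satisfies

$$f(z)\le f(x_0)+4s\sqrt n\le f(x_0)+s^{2/3}.$$

The returned point is within distance $s^{2/3}\le\varepsilon/2$ of $z$. This proves the claim on the function value. It remains to examine the two terminal rules.

*Rule* 3. Take $\xi_i=t\chi_i$ and $\rho=t^{2/3}$ in Lemma 4.2, so that $S=tH$. Let $S_0$ be the positive part of $S$. Then $\operatorname{tr}S_0\ge t\eta$. Since rule 2 did not apply, $\|S-S_0\|_*\le tn\nu=t\theta\eta/2$. The right-hand side of (4.1) is therefore at least

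$$\tfrac14\theta\eta\,t^{5/3}=2\beta(t).$$

Since rule 1 did not apply, the left-hand side is at most $\beta(t)+C_0t^2<2\beta(t)$. The lemma provides $x$, and $\operatorname{dist}(x,y_i)\le2\rho\le\varepsilon$ for all $i$. This is (a).

*Rule* 6. Here $t=s$ and $f(y_i)>\bar f-\delta s/4$ for all $i$. Consequently

$$\frac1m\sum_i|f(y_i)-\bar f|=\frac2m\sum_i\bigl(\bar f-f(y_i)\bigr)_+\le\frac{\delta s}2.$$

By (4.8), $s\,\omega_s(z)\le\delta s/2+Cs^2\le\delta s$. Finally, $w\in\partial_\varepsilon f(z)$ and $\|w\|\le\beta(s)\le\delta$. This is (b). ∎

For weakly convex functions, a plateau forces a single gradient to be small.

**Corollary 4.6.** *In the setting of Theorem* 4.5, *let $f$ be $\mu$-weakly convex and let $G\in(0,1]$. Choose $\delta=c_1G/\sqrt n$ with a sufficiently small absolute constant $c_1$, and let $s$ satisfy* (4.3) *and $\mu s\le\delta$. Then in case* (b) *there is a point $y$ with $\operatorname{dist}(y,z)\le\varepsilon$ and $\|\operatorname{grad}f(y)\|<G$.*

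*In particular, suppose that $\|\operatorname{grad}f\|\ge G$ at all points of differentiability in $\{f\le f(x_0)+2\varepsilon\}$. Then, with probability at least $1-p$, an ε-stationary point and an exact certificate are found with a number of evaluations polynomial in $n$, $1/\theta$, $1/\varepsilon$, $1/G$, $\mu$, $\Delta$, and $\log(1/p)$.*

*Proof.* Suppose that no such $y$ exists. Let $\chi$ and $\psi$ be independent standard Gaussian vectors in $T_zM$. Then

$$\chi'=(1-1/n)\chi+a\psi,\qquad a=\sqrt{1-(1-1/n)^2}\in\bigl[n^{-1/2},(2/n)^{1/2}\bigr],$$

is also standard Gaussian. For $\|\chi\|\le2\sqrt n$, put $y=\exp_z(s\chi)$ and $g=\mathcal T_{z\leftarrow y}\operatorname{grad}f(y)$. Then $\|g\|\ge G$ almost surely. The event

$$\|\chi\|\le2\sqrt n,\qquad\langle g,\psi\rangle\ge3\|g\|,\qquad\|\psi\|\le100\sqrt n$$

has probability at least $\frac34(10^{-3}-10^{-4})\ge1/2000$. On this event, $\langle g,\chi'-\chi\rangle\ge G/\sqrt n$ and $\|\chi'-\chi\|\le C$. Applying (2.4) at $y$ and then (2.6), we find

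$$\hat f(s\chi')-\hat f(s\chi)\ge\frac{Gs}{\sqrt n}-C\mu s^2-Cn^{3/2}s^3\ge\frac{Gs}{\sqrt n}-C\delta s\ge\frac{Gs}{2\sqrt n}.$$

On the other hand, $\mathbb E|\hat f(s\chi')-\hat f(s\chi)|\le2s\,\omega_s(z)$. Hence $\omega_s(z)\ge G/(8000\sqrt n)>\delta$, which contradicts (b). The second statement follows by taking the largest admissible $s$. ∎

## 5. Certificates of dimension-free size

In $\mathbb R^n$, let $f(x)=\max_k\langle a_k,x\rangle$, where $a_0,\dots,a_n$ are the unit vertices of a regular simplex centered at zero. If the oracle always returns one of the $a_k$, then it never returns a small subgradient, and every exact certificate has size at least $n+1$. Under Assumption 4.1 there is no such example in high dimension.

**Theorem 5.1.** *Let Assumption* 4.1 *hold, let $f$ be $\mu$-weakly convex, and let the oracle return $f(y)$ and an arbitrary element of $\partial f(y)$. Let $0<\varepsilon\le\frac12$, $\varepsilon<\iota(M)$, and $G\in(0,1]$. There is a deterministic algorithm that finds a point with $f\le f(x_0)+\varepsilon$ together with either*

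(a) *an exact certificate for it of size at most $C\theta^{-6}\varepsilon^{-4}$, or*

(b) *a subgradient at it of norm at most $G$.*

*The number of oracle calls is bounded in terms of $\theta$, $\varepsilon$, $G$, $\mu$, and $\Delta$ alone.*

*Proof.* Let $r=c\,\theta\varepsilon$, with $c$ so small that $4r\le\varepsilon$ and $8C_0r\le\theta/4$. Put

$$m=\Bigl\lceil\frac{2500}{\theta^2r^4}\Bigr\rceil,\qquad\ell=\min\Bigl\{\frac rm,\frac G{2\mu}\Bigr\},\qquad h=\frac\ell m,\qquad\tau=\frac h{2m},$$

and define the levels $\lambda_k=f(x_0)-\Delta+kG\tau/2$. We construct a recursive procedure $\mathrm{Probe}(k,z)$. It either stops the whole computation with (a) or (b), or returns a point $y$ with

$$\operatorname{dist}(y,z)\le r,\qquad f(y)\ge\lambda_k.\tag{5.1}$$

If $f(z)\ge\lambda_k$, the procedure returns $z$. This always happens for $k=0$. Otherwise it sets $b_0=0\in T_zM$ and performs the following steps for $j=1,\dots,m$.

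1. Put $z_j=\exp_z(-hb_{j-1}/m)$ and $y_j=\mathrm{Probe}(k-1,z_j)$. Obtain $u_j\in\partial f(y_j)$. If $\|u_j\|\le G$, stop with (b).
2. Put $p_j=\exp_{y_j}(\ell u_j/\|u_j\|)$. If $\operatorname{dist}(z,p_j)\le r+\ell-\tau$, return a point $y$ with $\operatorname{dist}(y,z)\le r$ and $\operatorname{dist}(y,p_j)\le\ell-\tau$.
3. Otherwise put $\xi_j=\exp_z^{-1}y_j$, $v_j=\xi_j/\|\xi_j\|$, and $b_j=b_{j-1}+v_j$.

If the loop is completed, the procedure stops with (a), as explained below.

We first check (5.1) for a point returned in step 2. Write $y=\exp_{y_j}\xi$ with $\|\xi\|\le2\ell$. By (2.2), applied to the distance from $p_j$,

$$(\ell-\tau)^2\ge\operatorname{dist}(y,p_j)^2\ge\ell^2-2\ell\,\frac{\langle u_j,\xi\rangle}{\|u_j\|}+\frac12\|\xi\|^2.$$

Hence $\langle u_j,\xi\rangle\ge G\bigl(\tau/2+\|\xi\|^2/(4\ell)\bigr)$. Since $\ell\le G/(2\mu)$, inequality (2.4) and induction on $k$ give $f(y)\ge f(y_j)+G\tau/2\ge\lambda_k$.

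Now suppose that the loop is completed. We have $\|b_{j-1}\|\le m$, and the test in step 2 failed for every $j$. Therefore

$$r-\tau<\|\xi_j\|\le r+h.$$

By (2.2), the distance from $y_j$ is convex along the geodesic from $z$ to $z_j$. Thus

$$r\ge\operatorname{dist}(z_j,y_j)\ge\|\xi_j\|+\frac hm\langle v_j,b_{j-1}\rangle.$$

It follows that $\langle v_j,b_{j-1}\rangle\le\frac12$, so $\|b_j\|^2\le\|b_{j-1}\|^2+2$ and $\|b_m\|\le\sqrt{2m}$.

Let $g_j=\mathcal T_{z\leftarrow y_j}u_j/\|u_j\|$. The geodesic from $y_j$ to $p_j$ keeps a distance between $r/2$ and $2r$ from $z$. The upper bound in (2.2) gives

$$r+\ell-\tau<\operatorname{dist}(z,p_j)\le r+h+\ell\langle v_j,g_j\rangle+2\ell^2/r.$$

Hence $1-\langle v_j,g_j\rangle\le4/m$, and so $\|g_j-v_j\|\le3/\sqrt m$.

Apply Lemma 4.2 with $\rho=2r$ and $S_0=\frac1m\sum_j\xi_j\odot v_j$. The preceding estimates show

$$\|w\|\le\frac5{\sqrt m},\qquad\operatorname{tr}S_0\ge\frac r2,\qquad\|S-S_0\|_*\le\frac{6r}{\sqrt m}.$$

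Condition (4.1) holds because $11/\sqrt m<\theta r^2/4$ and $8C_0r^3\le\theta r^2/4$. We obtain a point $x$ at which a convex combination of the transported vectors $u_j/\|u_j\|$ vanishes. Rescaling the weights gives (a).

Finally, let $K$ be the least integer with $\lambda_K>f(x_0)+r$, and run $\mathrm{Probe}(K,x_0)$. It cannot return a point, since (5.1) would violate the Lipschitz condition. So it stops with (a) or (b), after at most $4m^K$ oracle calls. The output lies within distance $2r$ of a center $z$ with $f(z)<\lambda_K\le f(x_0)+2r$. Its value is therefore at most $f(x_0)+\varepsilon$. ∎

## 6. A lower bound in the flat case

Let $\mathbb T^n=\mathbb R^n/(8\mathbb Z)^n$. An oracle is called *local* if its answer at a point depends only on the germ of $f$ at that point.

**Theorem 6.1.** *There are absolute constants $\varepsilon_0\in(0,\frac12]$, $c>0$, and $n_0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$. For every randomized algorithm that makes at most $e^{cn}$ calls to a local oracle, there are a 1-Lipschitz function $f$ on $\mathbb T^n$ and an initial point $x_0$ such that*

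(i) *$f(x_0)-\min f\le1$, and $\omega_s(z)\ge1/40$ for all $z$ and all $s\in(0,1]$;*

(ii) *with probability at least $3/4$, the algorithm fails to return an ε-stationary point $x$ with $f(x)\le f(x_0)+\varepsilon$.*

*Proof.* It suffices to treat $\varepsilon=\varepsilon_0$.

*The function.* Let $T=\lfloor e^{cn}\rfloor+2$, and draw $v_0,\dots,v_{T+1}$ independently and uniformly from the unit sphere of $\mathbb R^{n-1}$. For a fixed unit vector $e$ and $\alpha>0$ we have the standard bound

$$\mathbb P(\langle e,v_i\rangle\ge\alpha)\le e^{-(n-1)\alpha^2/2}.\tag{6.1}$$

For small $c$ and large $n$, it follows that with probability at least $7/8$ we have $|\langle v_i,v_j\rangle|\le1/100$ for all $i\ne j$. We assume this event in the geometric arguments.

Consider the quadratic spline

$$p(k+u)=\tfrac12(1-u)^2v_k+\bigl(\tfrac12+u-u^2\bigr)v_{k+1}+\tfrac12u^2v_{k+2},$$

where $k=0,\dots,T-1$ and $0\le u\le1$. It is $C^1$ on $[0,T]$, with $\|p\|\le1$, $\|p'\|\le2$, and $\|p''\|\le4$ piecewise. The coefficients of $p(t)$ form a probability vector on three consecutive indices, with mean $t+\frac12$. We compare the means when $|t-t'|\le4$, and use that the supports are disjoint otherwise. Near orthogonality then gives an absolute constant $a\in(0,1]$ with

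$$\|p(t)-p(t')\|\ge a\min\{1,|t-t'|\}.\tag{6.2}$$

In particular $\|p'\|\ge a$.

Put $r=a^3/120$, $\gamma=r^4/T$, and $q_y(t)=\|y-p(t)\|^2$. Define

$$\Psi(y,t)=\bigl(q_y(t)-r^2\bigr)_+^2-\gamma t,\qquad\phi(y)=\min\Bigl\{r^4,\ \min_{0\le t\le T}\Psi(y,t)\Bigr\}.$$

Only parameters with $\|y-p(t)\|<2r$ affect $\phi(y)$. Hence $\phi$ is 1-Lipschitz and is constant outside the ball of radius 2. With representatives $y\in[-4,4)^{n-1}$, set

$$f(x_1,y)=\tfrac12\bigl(\operatorname{dist}(x_1,8\mathbb Z)+\phi(y)\bigr),\qquad x_0=(0,p(0)).$$

Then $f$ is 1-Lipschitz and $-r^4\le\min f\le f(x_0)\le0$.

Under a Gaussian perturbation the two summands of $f$ are independent. By Jensen's inequality, the mean deviation of their sum is at least that of the first summand. The function $u\mapsto\operatorname{dist}(x_1+su,8\mathbb Z)$ is affine with slope $\pm s$ on $[0,1]$ or on $[-1,0]$. There the Gaussian density exceeds $1/5$, so its mean deviation is at least $s/20$. This proves (i), for every choice of the $v_i$.

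*Location of the solutions.* Let $x=(x_1,\bar y)$ satisfy $f(x)\le f(x_0)+\varepsilon$ and $\|\bar y-p(T)\|>3r$. We claim that $x$ is not ε-stationary, provided that $\varepsilon_0$ is small enough.

We have $\phi(\bar y)\le2\varepsilon$. So $\phi(y)<r^4$ whenever $\|y-\bar y\|\le2\varepsilon$. For such $y$, every minimizer $t$ of $\Psi(y,\cdot)$ satisfies $\|y-p(t)\|<2r$, and therefore $t<T$. The optimality condition reads

$$2\bigl(q_y(t)-r^2\bigr)_+\,q_y'(t)\ge\gamma,\quad\text{with equality if }t>0.\tag{6.3}$$

In particular $q_y(t)>r^2$ and $0<q_y'(t)\le8r$.

Let $\bar t$ be a minimizer for $\bar y$. By (6.2), $|t-\bar t|\le6r/a$. Between $t$ and $\bar t$ the curve therefore stays within $15r/a$ of both $y$ and $\bar y$. On that interval, $q_y''$ and $q_{\bar y}''$ are at least $2a^2-120r/a=a^2$.

Put $\kappa=5\sqrt\varepsilon/a\le1$, and suppose that $t\ge\bar t+\kappa$. Then both $q_{\bar y}$ and $q_{\bar y}'$ increase by at least $a^2\kappa^2/2>8\varepsilon$ from $\bar t$ to $t$. Replacing $\bar y$ by $y$ changes their values at $t$ by at most $8\varepsilon$. So the left-hand side of (6.3) is strictly larger at $(y,t)$ than at $(\bar y,\bar t)$, which contradicts equality at $t>0$. By symmetry, $|t-\bar t|<\kappa$.

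Let $e$ be the unit vector in the direction of $\bar y-p(\bar t)$. For small $\varepsilon_0$ we obtain

$$\langle y-p(t),e\rangle\ge r-2\varepsilon-2\kappa\ge r/2.$$

If $\phi$ is differentiable at $y$, then $\nabla\phi(y)=4(q_y(t)-r^2)(y-p(t))$. Together with (6.3), this yields $\langle\nabla\phi(y),e\rangle\ge\gamma/8$. The bound is uniform for $\|y-\bar y\|\le2\varepsilon$, and the claim follows.

*The end of the path is hidden.* Let $f_j$ be defined like $f$, with the minimum restricted to $0\le t\le j$. It depends only on $v_0,\dots,v_{j+1}$. Fix the internal randomness of the algorithm and simulate it, answering its $j$th query with $f_j$. Count the output as a last query, so that $j\le T-1$. By induction, the component $y^j$ of the $j$th query depends only on $v_0,\dots,v_j$.

Suppose that $\|y^j-p(t)\|\le3r$ for some $t\ge j$. Then $\|y^j\|\le2$, and some $v_i$ with $i\ge j+1$ has coefficient at least $\frac12$ in $p(t)$. Hence $\langle y^j,v_i\rangle\ge\frac14$. But $v_i$ is independent of $y^j$. By (6.1), the probability that these two inequalities hold for some $i>j$ is at most $T^2e^{-(n-1)/128}\le1/8$.

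So with probability at least $3/4$, the functions $f$ and $f_j$ agree near the $j$th query for every $j$. The simulation is then the true run, and its output is farther than $3r$ from $p(T)$. By the claim, the output is not a solution. Averaging over the $v_i$ gives a fixed function that satisfies (ii). ∎

For comparison, apply Theorem 4.5 on the unit sphere or on hyperbolic space, with $\varepsilon=\varepsilon_0$, $\delta=1/50$, and $\Delta=1$. If $\omega_s\ge1/40$ at the single scale $s$ used by Algorithm 1, then case (b) is impossible. The task of Theorem 6.1 is then solved with $n^{O(1)}$ evaluations.

*Remark* 6.2. Theorem 4.5 is also an existence statement. Under Assumption 4.1, if $\omega_s$ has a positive lower bound that is uniform over $M$ and over small $s$, then $f$ has ε-stationary points even when its infimum is not attained. A sign condition on the Ricci curvature would not suffice. Let $b$ be a Busemann function of the hyperbolic plane, so that $\|\operatorname{grad}b\|=1$ and $\|\operatorname{Hess}b\|\le1$. On the product of two hyperbolic planes consider

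$$f(x',x'')=|b(x')|+\arctan b(x'').$$

This function is Lipschitz and bounded below. Linearizing $b$ and arguing as for (i) shows that $\omega_s\ge c$ for small $s$. Yet every element of $\partial_\varepsilon f(x',x'')$ has a positive inner product with $(0,\operatorname{grad}b(x''))$, so there is no ε-stationary point.

## 7. Example: the sphere

The unit sphere in $\mathbb R^{n+1}$ satisfies Assumption 4.1(i) with $\sigma=\theta=1$. Here the final step of Algorithm 1 is an eigenvector computation. Parallel transport is given by

$$\mathcal T_{x\leftarrow y}u=u-\frac{\langle u,x\rangle}{1+\langle x,y\rangle}(x+y).$$

The proof of Lemma 4.2 is unaffected if the weights in (4.2) are replaced by

$$\frac{2(1+\langle x,y_i\rangle)}{(1+\langle z,x\rangle)(1+\langle z,y_i\rangle)}=1+\tfrac12\langle\xi_i,\zeta\rangle+O(\rho^4).$$

With $u_i=\operatorname{grad}f(y_i)\in\mathbb R^{n+1}$, put

$$a=\sum_i\frac{u_i}{1+\langle z,y_i\rangle},\qquad A=\sum_i\frac{u_iy_i^T-y_iu_i^T}{1+\langle z,y_i\rangle}.$$

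The weighted sum of the transported gradients is then a positive multiple of $a+Ax-\langle a,x\rangle x$. It vanishes exactly when

$$\begin{pmatrix}0&a^T\\a&A\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}=\langle a,x\rangle\begin{pmatrix}1\\x\end{pmatrix}.$$

Lemma 4.2 guarantees an eigenvector of this form with $\|x\|=1$ and $\operatorname{dist}(x,z)\le\rho$.

A finite maximum of linear forms of norm at most one is 1-Lipschitz and 1-weakly convex on the sphere. This covers the sparse vector objective $\|Qx\|_1$ of [10], where $Q$ has orthonormal columns, after division by the square root of the number of rows. Corollary 4.6 and Theorem 5.1 therefore apply to it, with the alternative of a small gradient or subgradient.

For $f(x)=\max_k|\langle a_k,x\rangle|$ with unit vectors $a_k$, that alternative can be excluded, because $\|\operatorname{grad}f\|^2=1-f^2$ wherever the gradient exists. If $f(x_0)\le\frac12$ and $\varepsilon\le\frac18$, we may take $G=\frac12$. With high probability, Algorithm 1 then returns an exactly ε-stationary point after a number of evaluations that is polynomial in $n$ and $1/\varepsilon$ and independent of the number of forms.
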